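# A short proof of stealthy controller state estimation for stable, robustly observable nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Chong states that an adversary who knows a nonlinear control loop, and can read and overwrite its sensors, can estimate the controller's state by periodic probing while keeping the loop's state bounded. The estimate has a prescribed accuracy at the end of each probe and a bounded error at other times. We give a short proof for the same probing scheme and estimator. On a ball of initial states, we assume that the unattacked loop is asymptotically stable and that the probed loop is robustly observable with uniformly bounded output derivatives. The argument rests on continuous dependence on initial conditions and one variation-of-constants formula. It uses no Lyapunov function, and two hypotheses of the original theorem turn out to be unnecessary.

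## I. Introduction

Networked control loops transmit measurements over channels that an adversary may be able to read and alter. Many attacks on these channels also require the internal state of the controller, so it matters whether the sensors give that state away.

For linear systems, Umsonst and Sandberg [2] characterised when listening to the sensors reveals the controller's state, and Kim [3] studied which transmitted signals must be hidden to deny an attacker the information it needs. The nonlinear problem was treated by Chong [1], whose main theorem does not require detectability. There, the adversary periodically replaces the measurement by a probing signal and runs a high-gain estimator during each probe. The scheme and its observability notion are adapted from Shim and Teel [4].

The proof in [1] is the only one known to us. For stealth, it uses a converse Lyapunov theorem, a comparison argument and a robustness lemma, modelled on [5], that compares attacked and unattacked solutions over a whole period. For estimation, it uses a second Lyapunov function and a case distinction on the initial error.

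In this paper, we prove the theorem without these tools, under its assumptions of stability, robust observability and bounded output derivatives. We never compare the attacked solution with an unattacked one. A short probe cannot carry the state far outside the ball of initial states. Once the probe ends, the loop is the unattacked loop, which brings the state back into the ball. Every period therefore starts in the same ball, and a single linear error estimate covers all probes. The additional hypotheses (i) and (ii) of [1, Theorem 1] are not needed. Moreover, the admissible probing time does not shrink as the period grows, whereas in [1] it shrinks exponentially.

The ingredients are classical. The rescaling of the estimation error is standard [6], and high-gain differentiators are analysed as linear filters in [7]. The first step of our stealth proof is the usual argument that a region of attraction is open [8]. Offsetting a brief unstable mode by a long stable one is the dwell-time idea from switched systems [9]. Our contribution is to show that these suffice.

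Sections II to IV give the notation, the problem and the scheme. Section V contains the theorem and derives the formulation of [1] from it. Section VI concludes, and the two supporting propositions are proved in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\mathbb B(r):=\{x:|x|\le r\}$. The index $k$ ranges over $\{0,1,2,\dots\}$.

A function $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. It is of class $\mathcal K_\infty$ if it is also unbounded. A continuous function $\beta$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is of class $\mathcal K$ and each $\beta(r,\cdot)$ is non-increasing with limit zero.

Besides existence, uniqueness and continuation of solutions, we use two textbook facts.

* **(F1)** Let $g$ be locally Lipschitz and let the solution of $\dot w=g(w)$ from $\xi$ exist on $[0,s]$. Then the solutions from all $\xi'$ near $\xi$ exist on $[0,s]$, and they converge to it uniformly as $\xi'\to\xi$ [8, Ch. 3].
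* **(F2)** If $M$ is a Hurwitz matrix, there are $c_0,\lambda>0$ with $|e^{Mt}|\le c_0e^{-\lambda t}$ for all $t\ge0$.

## III. Problem formulation

### A. Plant and controller

The plant and the controller are
$$\dot x_p=f_p(x_p,u),\qquad y=h(x_p)+a,\tag{1}$$
$$\dot x_c=f_c(x_c,y),\qquad u=\kappa(x_c,y),\tag{2}$$
where $y\in\mathbb R^{n_y}$ and $a$ is the attack signal. The maps $f_p,f_c,\kappa$ are locally Lipschitz and $h$ is continuously differentiable. Put $x:=(x_p,x_c)$ and $f(x,y):=\big(f_p(x_p,\kappa(x_c,y)),\,f_c(x_c,y)\big)$. The unattacked loop is
$$\dot x=f(x,h(x_p)).\tag{3}$$
Throughout, $\Delta_x>0$ is an arbitrary fixed radius. The assumptions are needed for this radius only.

**Assumption 1 (Stability).** There is $\beta_x\in\mathcal{KL}$ such that every solution of (3) starting in $\mathbb B(\Delta_x)$ satisfies
$$|x(t)|\le\beta_x(|x(0)|,t),\qquad\forall t\ge0.\tag{4}$$

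### B. The adversary and its objectives

**Assumption 2 (Adversary).** The adversary knows $f_p,f_c,\kappa,h$, reads $h(x_p)$ and chooses $a$. It knows neither $u$ nor $x(0)$. □

We take the two objectives in the sense of [1, Theorem 1].

**Objective 1 (Estimation).** Produce an estimate $\hat x=(\hat x_p,\hat x_c)$ whose error is bounded, and is below a prescribed tolerance at the end of every probe. □

**Objective 2 (Stealth).** Keep all solutions that start in $\mathbb B(\Delta_x)$ within a ball of radius $K_x=K_x(\Delta_x)$. □

## IV. The probing scheme

When the controller receives a signal $y^*$ in place of the measurement, the loop becomes
$$\dot x=f(x,y^*(t)).\tag{5}$$
Along its solutions, write $v(t):=h(x_p(t))$, $Y:=(v,\dot v,\dots,v^{(q)})$ and $Y^*:=(y^*,\dot y^*,\dots,y^{*(q)})$. The next two assumptions are Definition 2 and Assumption 3 of [1].

**Assumption 3 (Robust observability).** There are $t_0>0$, an integer $q\ge1$, a $C^{q+1}$ signal $y^*$ on $[0,t_0]$, a map $\Psi$ and $\rho_\Psi\in\mathcal K_\infty$ with the following property. Every solution of (5) starting in $\mathbb B(\Delta_x)$ exists on $[0,t_0]$ and satisfies, for all $t\in[0,t_0]$ and all $\widehat Y$,
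$$x(t)=\Psi(Y(t),Y^*(t)),\qquad|\Psi(\widehat Y,Y^*(t))-x(t)|\le\rho_\Psi(|\widehat Y-Y(t)|).\tag{6}$$

**Assumption 4 (Bounded output derivatives).** There is $\bar\phi>0$ such that, along all these solutions, $v^{(j)}$ exists and $|v^{(j)}|\le\bar\phi$ on $[0,t_0]$ for $j=1,\dots,q+1$. □

The uniformity of $\bar\phi$ over the solutions is implicit in [1], where one constant serves every probe.

The adversary picks a probing time $t^*\in(0,t_0]$ and a period $T>t^*$. It probes on $\mathcal T_k:=[kT,kT+t^*)$ and sets $a=0$ on $\overline{\mathcal T}_k:=[kT+t^*,(k+1)T)$. Thus
$$\dot x=\begin{cases}f(x,y^*(t-kT)),&t\in\mathcal T_k,\\ f(x,h(x_p)),&t\in\overline{\mathcal T}_k.\end{cases}\tag{7}$$

Let $s^{q+1}+a_1s^q+\dots+a_{q+1}$ be a Hurwitz polynomial, let $\theta\ge1$ be a gain, and let $I$ be the identity of size $n_y$. With $q+1$ blocks, let $\widehat A$ have $I$ on its first block superdiagonal and zeros elsewhere, and put
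$$\widehat C:=[I\ \ 0\ \cdots\ 0],\qquad\widehat H:=[a_1I\ \cdots\ a_{q+1}I]^\top,\qquad\Delta_\theta:=\operatorname{diag}(I,\theta I,\dots,\theta^qI).$$
On $\mathcal T_k$ the adversary runs the estimator
$$\dot{\widehat Y}=\widehat A\widehat Y+\theta\Delta_\theta\widehat H\big(h(x_p)-\widehat C\widehat Y\big).\tag{8}$$
For a fixed $\epsilon_y>0$, the estimator is reset at time $kT$ to any value with
$$|\widehat Y(kT)-\widehat C^\top h(x_p(kT))|\le\epsilon_y.\tag{9}$$
Here $\widehat C^\top$ pads the measurement with zeros to match dimensions. The set of admissible resets has diameter $\Delta_{e,k}=2\epsilon_y$.

The state estimate is computed during each probe and then held:
$$\hat x(t):=\begin{cases}\Psi(\widehat Y(t),Y^*(t-kT)),&t\in[kT,kT+t^*],\\ \hat x(kT+t^*),&t\in\overline{\mathcal T}_k.\end{cases}\tag{10}$$
We write $\hat x((k+1)T^-)$ for the held value just before the next reset. The scheme uses only what Assumption 2 provides.

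## V. Main result

We state one proposition for each objective and then combine them. The propositions are proved in Appendices A and B.

### A. Objective 1: estimation during a probe

**Proposition 1.** Under Assumptions 3 and 4, there are $c,\lambda>0$, independent of $\theta$, $t^*$, $T$ and $k$, such that $|x(kT)|\le\Delta_x$ and (9) imply
$$|\hat x(kT+s)-x(kT+s)|\le\rho_\Psi\big(c\,\theta^qe^{-\lambda\theta s}+c/\theta\big),\qquad\forall s\in[0,t^*].\tag{11}$$

### B. Objective 2: stealth

**Proposition 2.** Let Assumption 1 hold, let $y^*$ be continuous on $[0,t_0]$, and put $K_x:=2\beta_x(\Delta_x,0)$. For each $\eta\in(0,\Delta_x]$ there are $\bar t\in(0,t_0]$ and $\tau>0$ with the following property. If
$$0<t^*\le\bar t,\qquad T-t^*\ge\tau,\tag{12}$$
then every solution of (7) starting in $\mathbb B(\Delta_x)$ exists for all $t\ge0$ and satisfies, for all $t$ and $k$,
$$|x(t)|\le K_x,\qquad|x(kT+t^*)|\le\Delta_x+\eta,\qquad|x((k+1)T)|\le\eta.\tag{13}$$

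### C. Both objectives: stealthy estimation

**Theorem 1.** Let Assumptions 1–4 hold and let $K_{\tilde x},\epsilon_{\tilde x}>0$. There are $\bar t\in(0,t_0]$ and $\tau>0$, independent of $K_{\tilde x}$, such that for every pair $(t^*,T)$ satisfying (12) and every sufficiently large $\theta$, the scheme (7)–(10) achieves the following, uniformly over $|x(0)|\le\Delta_x$ and over the resets (9).

* *Objective 1.* There are $\sigma_{\tilde x},\bar\sigma_{\tilde x}\in\mathcal K_\infty$, with $\sigma_{\tilde x}$ depending on $\theta$, such that for all $k$ and all $t\in[kT,(k+1)T)$,
$$|\hat x(t)-x(t)|\le\max\{\sigma_{\tilde x}(\Delta_{e,k}\theta^{q-1}),\ K_{\tilde x}+\Delta_x+\bar\sigma_{\tilde x}(\Delta_x)\},\tag{14a}$$
$$|\hat x(kT+t^*)-x(kT+t^*)|\le K_{\tilde x},\tag{14b}$$
$$|\hat x((k+1)T^-)-x((k+1)T)|\le K_{\tilde x}+\Delta_x+\epsilon_{\tilde x}.\tag{14c}$$
* *Objective 2.* For all $t\ge0$,
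$$|x(t)|\le K_x=2\beta_x(\Delta_x,0).\tag{15}$$

*Proof.* Take $\bar t$ and $\tau$ from Proposition 2 with $\eta:=\min\{\Delta_x,\epsilon_{\tilde x}/2\}$. Then (15) holds and $|x(kT)|\le\Delta_x$ for every $k$, so (11) applies to every probe.

At $s=t^*$, the right side of (11) tends to zero as $\theta\to\infty$. This gives (14b) for all large $\theta$. For every $s$, the right side is at most $\rho_\Psi(2c\theta^q)$. This gives (14a) on $\mathcal T_k$, with $\sigma_{\tilde x}(r):=\rho_\Psi(c\theta r/\epsilon_y)$.

On $\overline{\mathcal T}_k$ the estimate is held, so (14b) and (13) yield
$$|\hat x(t)-x(t)|\le|\hat x(kT+t^*)|+|x(t)|\le K_{\tilde x}+\Delta_x+\eta+|x(t)|.$$
Since $\eta\le\Delta_x$ and $|x(t)|\le K_x$, this gives (14a) on $\overline{\mathcal T}_k$, with $\bar\sigma_{\tilde x}(r):=r+2\beta_x(r,0)$. Letting $t\uparrow(k+1)T$ and using $|x((k+1)T)|\le\eta$ gives (14c). ∎

### D. Recovering the original formulation

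The bounds (14) and (15) are the conclusions of [1, Theorem 1]. That theorem also imposes particular inequalities on $t^*$, $T$ and $\theta$. We check that our conclusions hold for parameters chosen in that way.

In [1], $V$ is a Lyapunov function for (3) with decay estimate $\beta_V\in\mathcal{KL}$, and $R>0$ is a level with $\{V\le R\}\subseteq\mathbb B(\Delta_x)$. The proof there treats initial states in $\{V\le R\}$. Hypothesis (i) supplies a modulus of continuity $\rho\in\mathcal K_\infty$ for $V$, and bounds $F,F^*>0$ on the unattacked and probed vector fields. With a Lipschitz constant $\bar L>0$, hypothesis (ii) supplies, for each $\epsilon_{\tilde x}>0$, numbers $T>t^*>0$, $r\in(0,R)$ and $\sigma\in[0,R-r)$ such that
$$r\le\beta_V(R,t^*),\qquad(F+F^*)t^*\le\rho^{-1}(\sigma)e^{-\bar LT},\qquad\beta_x(\Delta_x,T-t^*)\le\epsilon_{\tilde x}.\tag{16}$$
The gain is to satisfy two inequalities of the form
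$$\epsilon_y\theta^{q-1}e^{-b_1\theta t^*}\le b_2,\qquad b_3/\theta\le\rho_\Psi^{-1}(K_{\tilde x}),\tag{17}$$
with positive constants $b_1,b_2,b_3$.

**Corollary 1.** Let Assumptions 1–4 hold and let $K_{\tilde x}>0$. There is $\epsilon_0>0$ such that, for $\epsilon_{\tilde x}\le\epsilon_0$, *every* pair $(t^*,T)$ satisfying (16) yields (14), (15) and (17) for all large $\theta$. Under (i) and (ii), for any $\epsilon_{\tilde x}>0$, *some* pair satisfying (16) does so.

*Proof.* Take $\bar t,\tau$ from Theorem 1 with both tolerances equal to $K_{\tilde x}/2$. The resulting bounds imply (14) for $K_{\tilde x}$ and any $\epsilon_{\tilde x}>0$. Choose $S\ge\tau$ with $\rho^{-1}(R)e^{-\bar LS}\le F\bar t$, and put $\epsilon_0:=\beta_x(\Delta_x,S)/2$.

If $\epsilon_{\tilde x}\le\epsilon_0$, the last inequality of (16) forces $T-t^*>S$, and the middle one then forces $t^*\le\bar t$. Hence (12) holds. If $\epsilon_{\tilde x}>\epsilon_0$, use the pair that (ii) supplies for $\epsilon_0$, which also satisfies (16) for $\epsilon_{\tilde x}$. Finally, (17) holds for all large $\theta$. ∎

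**Remark 1.** In [1], the bound (14c) is printed with $\hat x(kT)$, but it is derived for the held value. The adversary can also secure it just after each reset. Let $Y^0$ be the value of $Y(0)$ for the solution of (5) from the origin, which is computable from the model. By (6), $\Psi(Y^0,Y^*(0))=0$. Choose $\epsilon_y\ge\max_{|x|\le\Delta_x}|Y^0-\widehat C^\top h(x_p)|$. Then the reset $\widehat Y(kT)=Y^0$ satisfies (9) and gives $|\hat x(kT)-x(kT)|=|x(kT)|\le\Delta_x$ for every $k$. □

**Remark 2.** The statement in [1] allows $\sigma_{\tilde x}$ to depend on $\theta$. For $q\ge2$, the choice $\sigma_{\tilde x}(r):=\rho_\Psi\big(2c\,(r/(2\epsilon_y))^{q/(q-1)}\big)$ removes this dependence. □

Thus we obtain [1, Theorem 1] as the assertion that the adversary can choose successful parameters subject to (16) and (17). Appendix C shows that it cannot be read as a guarantee for all such parameters.

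## VI. Conclusion

For a stable, robustly observable loop with bounded output derivatives, stealthy estimation follows from two observations. A short probe followed by a long pause maps the ball of initial states into itself. On that ball, the estimation error at the end of a probe tends to zero uniformly as the gain grows. As in [1], the measurements are free of noise and stealth means boundedness of the state. Noise and specific anomaly detectors would need a separate analysis.

## Appendix

### A. Proof of Proposition 1

Shift time so that $k=0$. On $[0,t^*]$ the state solves (5) from $\mathbb B(\Delta_x)$, and $\dot Y=\widehat AY+\widehat Bv^{(q+1)}$ with $\widehat B:=[0\ \cdots\ 0\ \ I]^\top$. Put
$$z:=\theta^q\Delta_\theta^{-1}(\widehat Y-Y).$$
The diagonal entries of $\theta^q\Delta_\theta^{-1}$ lie in $[1,\theta^q]$. Hence $|\widehat Y-Y|\le|z|$ and, by (9) and Assumption 4, $|z(0)|\le\theta^q(\epsilon_y+\bar\phi)$.

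The identities $\Delta_\theta^{-1}\widehat A\Delta_\theta=\theta\widehat A$, $\widehat C\Delta_\theta=\widehat C$ and $\theta^q\Delta_\theta^{-1}\widehat B=\widehat B$ turn (8) into
$$\dot z=\theta Mz-\widehat Bv^{(q+1)},\qquad M:=\widehat A-\widehat H\widehat C.$$
The eigenvalues of the block companion matrix $M$ are the roots of $s^{q+1}+a_1s^q+\dots+a_{q+1}$, so (F2) applies. By variation of constants,
$$|z(s)|\le c_0e^{-\lambda\theta s}|z(0)|+c_0\bar\phi\int_0^se^{-\lambda\theta(s-t)}\,dt\le c_0(\epsilon_y+\bar\phi)\,\theta^qe^{-\lambda\theta s}+\frac{c_0\bar\phi}{\lambda\theta}.$$
Now (6) gives (11) with $c:=c_0\max\{\epsilon_y+\bar\phi,\ \bar\phi/\lambda\}$. ∎

### B. Proof of Proposition 2

*The pause.* Pick $s>0$ with $\beta_x(\Delta_x,s)<\eta$. Let $U$ be the set of initial states for which the solution $w$ of (3) exists on $[0,s]$ and satisfies $\max_{[0,s]}|w|<K_x$ and $|w(s)|<\Delta_x$.

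The set $U$ is open by (F1), and it contains the compact ball $\mathbb B(\Delta_x)$ by (4). So it contains $\mathbb B(\Delta_x+\delta)$ for some $\delta\in(0,\eta]$. In particular, $\Delta_x+\delta<K_x$. For $w(0)\in U$, applying (4) from time $s$ gives $|w(t)|\le\beta_x(\Delta_x,t-s)$ for $t\ge s$. With $\tau:=2s$, we obtain
$$|w(0)|\le\Delta_x+\delta\quad\Longrightarrow\quad|w(t)|\le K_x\ \ \forall t\ge0,\qquad|w(t)|\le\eta\ \ \forall t\ge\tau.\tag{18}$$

*The probe.* Let $F_0>0$ bound $|f|$ on the compact set $\mathbb B(\Delta_x+\delta)\times y^*([0,t_0])$, and put $\bar t:=\min\{t_0,\delta/F_0\}$. A solution of (5) starting in $\mathbb B(\Delta_x)$ must travel a distance of at least $\delta$, at speed at most $F_0$, to reach the boundary of $\mathbb B(\Delta_x+\delta)$. It therefore exists and stays in that ball on $[0,\bar t]$.

*Induction.* Let (12) hold and suppose $|x(kT)|\le\Delta_x$, as is the case for $k=0$. Then $|x(t)|\le\Delta_x+\delta$ on $[kT,kT+t^*]$. On $\overline{\mathcal T}_k$ the state solves (3), so (18) gives $|x(t)|\le K_x$ there, and $|x((k+1)T)|\le\eta\le\Delta_x$. This closes the induction and proves (13). ∎

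### C. Stronger readings of the original statement fail

Nothing in this part is used in the proofs above. Consider the loop
$$\dot x_p=x_p+u,\qquad h(x_p)=x_p,\qquad\dot x_c=-x_c,\qquad u=x_c-2y,\qquad y^*\equiv0.$$
Without attack, $\dot x_p=-x_p+x_c$, so (4) holds with $\beta_x(r,t)=r(1+t)e^{-t}$. During a probe, $\dot x_p=x_p+x_c$, so Assumptions 3 and 4 hold with $q=1$, $\Psi((Y_0,Y_1),Y^*)=(Y_0,Y_1-Y_0)$ and $\rho_\Psi(r)=2r$.

The function $V=x_p^2+x_c^2$ satisfies $\dot V\le-V$ along (3), so we may take $R=\Delta_x^2$ and $\beta_V(R,t)=Re^{-t}$. Hypothesis (i) holds by compactness. Hypothesis (ii) holds with $r=\sigma=R/3$, on taking $T$ large and then $t^*$ small.

1. *Not every pair satisfying (16) is stealthy.* For $\epsilon_{\tilde x}\ge\Delta_x$, (16) holds with $T=3t^*/2$ and $t^*$ small. If $x_c(0)=0$ and $x_p(0)\ne0$, then $x_p(kT)=e^{kt^*/2}x_p(0)$ is unbounded. So a threshold $\epsilon_0$ is needed in Corollary 1.

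2. *Not every gain satisfying (17) is large enough.* Fix $K_{\tilde x}<\Delta_x$. Choose $\theta$ large and then $\epsilon_y$ small, so that (17) holds for every $t^*$. For $x(0)=(0,\Delta_x)$ and $\widehat Y(0)=0$, the error at time $t^*$ tends to $\Delta_x$ as $t^*\to0$, which violates (14b).

3. *Arbitrary resets have limits.* Let $x(0)=0$. The reset $(0,\epsilon_y)$ gives $|\hat x(0)-x(0)|=\epsilon_y$, which can be arbitrarily large. So the bound after a reset requires a choice such as that of Remark 1. The reset $(\epsilon_y,0)$ makes the second component of $\widehat Y(t)$ equal to $\theta\epsilon_y[e^{\theta Mt}]_{21}$, whose peak grows linearly in $\theta$. So for $q=1$, no single $\sigma_{\tilde x}$ serves all gains.

One might instead try to reverse the first inequality of (16) to $\beta_V(R,t^*)\le r$. This makes (16) infeasible for any system in which $\rho$ is a modulus of continuity for $V$ on $\{V\le R\}$, as it is taken to be in the proof of [1, Lemma 3]. Indeed, a solution $w$ of (3) with $V(w(0))=R$ would give
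$$\sigma<R-r\le V(w(0))-V(w(t^*))\le\rho(Ft^*),$$
contradicting the middle inequality of (16).

## References

[1] M. S. Chong, "Controller confidentiality for nonlinear systems under sensor attacks," arXiv:2202.00664, 2022.

[2] D. Umsonst and H. Sandberg, "On the confidentiality of controller states under sensor attacks," *Automatica*, vol. 123, 2021. arXiv:2001.02714.

[3] H. Kim, "Selective confidentiality certificates for causal public-information stealth attacks," arXiv:2612.00588, 2026.

[4] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[5] C. M. Kellett, H. Shim and A. R. Teel, "Further results on robustness of (possibly discontinuous) sample and hold feedback," *IEEE Transactions on Automatic Control*, vol. 49, pp. 1081–1089, 2004.

[6] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *International Journal of Robust and Nonlinear Control*, vol. 24, pp. 993–1015, 2014.

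[7] L. K. Vasiljevic and H. K. Khalil, "Error bounds in differentiation of noisy signals by high-gain observers," *Systems & Control Letters*, vol. 57, 2008.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] G. Zhai, B. Hu, K. Yasuda and A. N. Michel, "Stability analysis of switched systems with stable and unstable subsystems: an average dwell time approach," *International Journal of Systems Science*, vol. 32, 2001.
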